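\documentclass[12pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xcolor}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\wordle}{\textsf{Wordle}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tile}[2]{\colorbox{#1}{\makebox[1em]{\textcolor{white}{\textsf{#2}}}}\,}
\newcommand{\gry}[1]{\tile{gray}{#1}}
\newcommand{\yel}[1]{\tile{yellow!70!black}{#1}}
\newcommand{\grn}[1]{\tile{green!55!black}{#1}}

\title{A Short Proof that Wordle is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Wordle, a player looks for a secret word in a dictionary of words of length $k$. She may guess any word of the dictionary, and each guess is answered with colors. Lokshtanov and Subercaseaux proved that, when the dictionary and its alphabet are part of the input, deciding whether $\ell$ guesses always suffice is NP-hard, and W[2]-hard with parameter $\ell$. With a second reduction, they proved that the problem stays hard for $k=5$, even to approximate. We derive all of these statements from one short lemma: if the sets of a family are spelled as words, and a few constant words are added, then the optimal number of guesses is exactly the size of a minimum set cover plus one. NP-hardness for each fixed $k\geq 3$ follows with no appeal to hardness of approximation. We also show that $k=2$ is NP-hard.
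\end{abstract}

\section{Intro}

\emph{Wordle} is a word-guessing game released by Josh Wardle in 2021. Like its older relatives Mastermind~\cite{SZ} and Hangman~\cite{BS}, it gives rise to computationally hard problems. This was shown by Lokshtanov and Subercaseaux~\cite{LS} and, independently, by Rosenbaum~\cite{R}, who also proved membership in NP. This article gives a shorter explanation of that hardness.

We use the rules of~\cite{LS}. The \emph{guesser} knows a dictionary $D\subseteq\Sigma^k$ and looks for a secret word $w\in D$. In each turn she names any word $p\in D$, possibly one that she has already ruled out, and she wins if $p=w$. The answer to $p$ is computed in steps $i=1,\dots,k$. If $p[i]=w[i]$, then $p[i]$ is marked green. Otherwise, the leftmost unmarked copy of the letter $w[i]$ in $p$, if there is one, is marked yellow. Positions that are unmarked at the end are gray. Figure~\ref{fig:game} shows a game.

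\begin{figure}[ht]
\centering
\begin{tabular}{lll}
$p_1$ & \gry{C}\grn{O}\gry{V}\gry{E}\yel{R} & O and R occur; C, V and E do not.\\[3pt]
$p_2$ & \gry{T}\gry{E}\gry{S}\grn{T}\grn{S} & T and S occur.\\[3pt]
$p_3$ & \grn{R}\grn{O}\grn{O}\grn{T}\grn{S} & The word with letter set $\{\text{O},\text{R},\text{S},\text{T}\}$.
\end{tabular}
\caption{Two guesses cover the letters C, E, O, R, S, T, V, and so reveal which of them occur in the secret word.}
\label{fig:game}
\end{figure}

The hardness results of~\cite{LS} come from two separate reductions. The first uses long words and passes through an auxiliary problem, \textsf{Almost Set Cover}. The second uses five-letter words and determines the domination number of a $4$-regular graph up to an additive error of $4$. An inapproximability theorem, and hence the PCP theorem, then absorbs this error. Both proofs split into cases according to the kind of secret word and the colors received. Rosenbaum's reduction from \textsf{Dominating Set} is shorter, and removes an additive error of $1$ by doubling the graph. However, its words have one position per edge, so it does not give the result for $k=5$.

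We use a single reduction, with no additive error, for long and short words alike. Its idea is visible in Figure~\ref{fig:game}: guesses that cover the alphabet reveal the set of letters of the secret word. If no two words have the same set of letters, nothing else needs to be learned.

\section{Complexity Results}

A \emph{strategy} maps each sequence of answers to a next guess. Let $W(D)$ be the least $\ell$ such that some strategy wins within $\ell$ guesses against every secret word in $D$. The decision problem of~\cite{LS} is the following.

\begin{center}
\fbox{\begin{tabular}{ll}
{\small PROBLEM}: & \wordle\\
{\small INPUT}: & A list $D$ of words of a common length $k$, over any\\
 & alphabet, and an integer $\ell\geq 1$.\\
{\small OUTPUT}: & \textbf{Yes} if $W(D)\leq \ell$, and \textbf{No} if $W(D)>\ell$.
\end{tabular}}
\end{center}

We prove three theorems, all by polynomial-time many-one reductions.

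\begin{theorem}\label{thm:1}
\wordle\ is $\mathrm{NP}$-hard. With $\ell$ as the parameter, it is $\mathrm{W}[2]$-hard.
\end{theorem}

\begin{theorem}\label{thm:2}
For every fixed $k\geq 3$, and in particular for $k=5$, \wordle\ is $\mathrm{NP}$-hard on words of length $k$.
\end{theorem}

\begin{theorem}\label{thm:3}
\wordle\ is $\mathrm{NP}$-hard on words of length $2$.
\end{theorem}

Theorems~\ref{thm:1} and~\ref{thm:2} contain Theorems 1 and 2 of~\cite{LS}, and Corollary~\ref{cor:1} below contains its inapproximability result. Theorem~\ref{thm:3} is a supplement on which nothing else depends.

We need only one property of the colors. It also holds if greens are assigned before yellows, as in the online game.

\begin{lemma}\label{lem:colors}
A letter $a$ of a guess occurs in the secret word if and only if some copy of $a$ in that guess is not gray.
\end{lemma}

\begin{proof}
A copy of $a$ can be marked only in a step $i$ with $w[i]=a$. Conversely, such a step marks a copy of $a$, unless all copies are marked already.
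\end{proof}

We now describe the reduction. Let $\F$ be a nonempty family of nonempty sets, each of size at most $k$, and let $U$ be its union. Let $\tau(\F)$ be the least number of sets of $\F$ that cover $U$. Take as the alphabet $\Sigma=U\cup\{\bot\}$, where $\bot$ is a new letter. For each set
\[
S\in \F\cup\bigl\{\{a\} : a\in\Sigma\bigr\},
\]
choose one word $w_S$ of length $k$ whose set of letters is exactly $S$, say by listing $S$ and repeating the last letter. These words form the dictionary $D_\F$. In particular, $D_\F$ contains the constant word $a^k$ for every $a\in\Sigma$.

This dictionary adapts the one in the proof of Theorem 2 of~\cite{LS}, which consists of constant words and, following Barbay and Subercaseaux~\cite{BS}, words that spell the closed neighborhoods of a graph. The adversary below, who always answers negatively, also appears in~\cite{BS,LS,R}. What we add is the strategy of reading off the whole letter set, which works for any family and needs no analysis of positions, and the word $\bot^k$, which makes the two bounds meet.

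\begin{lemma}\label{lem:main}
$W(D_\F)=\tau(\F)+1$.
\end{lemma}

\begin{proof}
Write $\tau=\tau(\F)$. For the upper bound, the guesser plays the $\tau$ words of a minimum cover. If the secret word is $w_S$, then by Lemma~\ref{lem:colors} she learns $S\cap U$. This determines $S$, which is $\{\bot\}$ if $S\cap U$ is empty and $S\cap U$ otherwise. One more guess wins.

For the lower bound, fix a strategy and consider the first $\tau$ guesses it makes when every answer is all gray. Some letter $a\in\Sigma$ occurs in none of them. Indeed, if $\bot^k$ is not among them, take $a=\bot$. If it is, there are at most $\tau-1$ other guesses, each with its letters inside a set of $\F$, so they miss a letter of $U$. When the secret word is $a^k$, all these gray answers are the true ones, so the strategy does not win within $\tau$ guesses.
\end{proof}

The first two theorems now follow from textbook facts about \textsf{Set Cover}, the problem of deciding, given $(\F,c)$, whether $\tau(\F)\leq c$.

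\begin{proof}[Proof of Theorem~\ref{thm:1}]
\textsf{Set Cover} is NP-hard~\cite{K}, and W[2]-hard with parameter $c$~\cite[Chapter 13]{Cygan}. Take $k=|U|$ and map $(\F,c)$ to $(D_\F,c+1)$. This takes polynomial time, raises the parameter by one, and preserves the answer by Lemma~\ref{lem:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
\textsf{Set Cover} is NP-hard when all sets have size $3$: the case $c=|U|/3$ is \textsf{Exact Cover by 3-Sets}~\cite[Problem SP2]{GJ}. On these instances, the same map works with any fixed $k\geq 3$.
\end{proof}

Hardness of approximation carries over as well. As in~\cite{LS}, where the factor is $1+\frac{1}{390}$, we start from a known bound for a covering problem. Let $\mathrm{vc}(G)$ be the size of a minimum vertex cover of a graph $G$. Chleb\'ik and Chleb\'ikov\'a~\cite{CC} proved that, on $4$-regular graphs, it is NP-hard to approximate $\mathrm{vc}(G)$ within any constant factor smaller than $1+\frac{1}{52}$.

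\begin{corollary}\label{cor:1}
For every fixed $k\geq 4$ and every constant $1\leq\rho<1+\frac{1}{52}$, it is $\mathrm{NP}$-hard to approximate $W(D)$ within a factor $\rho$ on words of length $k$.
\end{corollary}

\begin{proof}
Fix a positive integer $t$ with $\rho(1+\frac1t)<1+\frac1{52}$. Given a $4$-regular graph $G$, take $t$ disjoint copies of it, and let $\F$ contain, for each vertex, the set of its four incident edges. Then $\tau(\F)=t\cdot\mathrm{vc}(G)$, so $W(D_\F)=t\cdot\mathrm{vc}(G)+1$ by Lemma~\ref{lem:main}. Since $\mathrm{vc}(G)\geq1$, any estimate $A$ with $W(D_\F)\leq A\leq\rho\, W(D_\F)$ satisfies
\[
\mathrm{vc}(G)\;\leq\; A/t\;\leq\;\rho\left(1+\tfrac1t\right)\mathrm{vc}(G). \qedhere
\]
\end{proof}

This completes the new proof of the hardness results of~\cite{LS}. It remains to consider very short words. For $k=1$, a wrong guess rules out only itself, so $W(D)=|D|$. For $k=2$, Lemma~\ref{lem:main} gives no hardness, because covering by pairs is a matching problem. We instead let the guesses meet every word, without covering every letter.

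A set of edges \emph{dominates} a graph $G$ if every edge of $G$ shares an endpoint with some edge of the set. Let $\gamma'(G)$ be the least size of such a set. Yannakakis and Gavril~\cite{YG} proved that deciding whether $\gamma'(G)\leq c$ is NP-hard on graphs of maximum degree $3$.

\begin{proof}[Proof of Theorem~\ref{thm:3}]
Let $G$ have maximum degree $3$, and write $\gamma'=\gamma'(G)$. Obtain $H$ from $G$ by adding two disjoint edges on four new vertices, so that $\gamma'(H)=\gamma'+2$. Let $D$ have one word for each edge of $H$, made of its two endpoints in either order. It suffices to show that $W(D)=\gamma'+2$.

For the upper bound, the guesser plays $\gamma'$ edges that dominate $G$. Suppose that she has not won yet. If some letter $a$ of a guess was not gray, the secret word is one of the at most two other edges at $a$. If every answer was all gray, it is one of the two new edges. In both cases, two more guesses suffice.

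For the lower bound, consider the first $\gamma'+1$ guesses of any strategy when every answer is all gray. They do not dominate $H$, so some word of $D$ shares no letter with any of them. When that word is the secret, the strategy does not win within $\gamma'+1$ guesses.
\end{proof}

\section{Open Problems}

Our reductions do not answer the following questions.

\begin{enumerate}
\item What is the best factor within which $W(D)$ can be approximated in polynomial time when $k=5$? Lemma~\ref{lem:main} transfers lower bounds from covering by sets of size at most $5$. General dictionaries may be harder, since in them the choice of a guess can depend usefully on earlier answers.
\item Lokshtanov and Subercaseaux~\cite{LS} solve \wordle\ in polynomial time for every fixed alphabet, and ask whether it is fixed-parameter tractable in $|\Sigma|$. A hardness proof would have to use more than letter sets, since there are only $2^{|\Sigma|}$ of them.
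\end{enumerate}

\end{document}
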